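\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{On the limits of list recovery for randomly punctured linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $q=p^\nu$ with $p$ prime and $\nu$ large, and take any linear code over $\F_q$ of dimension at least two and relative distance $1-q^{-\Omega(1)}$.
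We show that a random puncturing of it can be recovered from lists of size $\ell=\Omega(q)$, with output size $O(\ell)$, only at rate $O(1/(\nu\log q))$.
In particular, in characteristic two, a Reed-Solomon code of constant degree needs $\Omega(\log^2 q)$ random evaluation points to give an unbalanced expander for sets of size $\Omega(q)$.
This disproves a conjecture of Lund and Potukuchi, which predicted $O(\log q)$; the prime field case of their conjecture remains open.
In characteristic two, our rate bound is tight up to a constant factor: for small constant $\ell/q$, it is attained by random linear codes of dimension at least $q$.
\end{abstract}

\section{Introduction}

Lund and Potukuchi \cite{LP20} proved that a random puncturing of a code with nearly optimal distance is list recoverable even when the input lists fill a constant fraction of the alphabet.
The rate that they obtain for such lists is roughly $q^{-1/2}$.
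They conjectured that, for Reed-Solomon codes of constant degree, the truth is $\Theta(1/\log q)$, as it is for completely random codes.
Here, we show that this is false, and we determine the best rate that random puncturing of linear codes with good distance can achieve in characteristic two.

Throughout, $q=p^\nu$ where $p$ is prime, and $\log$ is the logarithm to base $2$.
We write $f[y]$ for the $y$th symbol of a codeword $f$, and $P[y]=\{f[y] : f\in P\}$ for a set $P$ of codewords.

\begin{definition}[List recoverability]
A code of length $m$ over $\F_q$ is $(\rho,\ell,L)$ list recoverable if, whenever $A_1,\ldots,A_m\subseteq\F_q$ have size at most $\ell$, there are at most $L$ codewords $f$ such that $f[i]\in A_i$ for at least $(1-\rho)m$ indices $i$.
When $\rho=0$, we call the code $(\ell,L)$ zero-error list recoverable.
\end{definition}

Let $\cC\subseteq\F_q^n$ be a linear code of dimension $k$.
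A \emph{random puncturing} of length $m$ chooses $y_1,\ldots,y_m\in[n]$ uniformly at random and replaces each $f\in\cC$ by $(f[y_1],\ldots,f[y_m])$.
Its rate is $k/m$, and its codewords are counted with multiplicity.
Our results hold both when the $y_i$ are independent and when they are required to be distinct.

Our main result limits the rate of a list recoverable random puncturing.
Apart from linearity, it uses only the distance of $\cC$.

\begin{theorem}
\label{thm:main}
For every integer $K\geq1$ and real $0<\theta\leq1$, there is a constant $c>0$ with the following property.
Let $\cC\subseteq\F_q^n$ be a linear code of dimension $k\geq2$, where $q=p^\nu$, and let $\ell,m$ be positive integers.
Suppose that
\begin{itemize}
\item $\nu\geq 1/c$,
\item $\cC$ has distance at least $n(1-q^{-\theta})$,
\item $q^{1-c}\leq\ell\leq q/2$,
\item $m\leq c\,k\,\nu\log q/\log(q/\ell)$.
\end{itemize}
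Then, with probability at least $1-q^{-c}$, a random puncturing of $\cC$ of length $m$ is not $(\ell,K\ell)$ zero-error list recoverable.
\end{theorem}

The case to keep in mind is $q=2^\nu$ and $\ell=\epsilon q$ for a small constant $\epsilon$.
A completely random code is then $(\ell,2\ell)$ zero-error list recoverable at rate $\Omega(1/\log q)$, while Theorem \ref{thm:main} forces rate $O(1/\log^2q)$.
The theorem applies when $\nu$ is prime, so the loss is not caused by a large subfield.

For Reed-Solomon codes, we get the following.

\begin{corollary}
\label{cor:RS}
For every integer $K\geq1$ and real $0<\epsilon\leq1/2$, there is a constant $c>0$ with the following property.
Let $q=p^\nu$ with $\nu\geq1/c$, let $1\leq d\leq\sqrt q$, and let $S$ be a uniformly random subset of $\F_q$ of size
\[
m\leq c\,d\,\nu\log q .
\]
With probability at least $1-q^{-c}$, there is a set of $\lceil\epsilon q\rceil$ polynomials of degree at most $d$ that takes at most $\epsilon q/K$ values at each point of $S$.
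\end{corollary}

To see this, apply Theorem \ref{thm:main} to the Reed-Solomon code of length $q$, with $\theta=1/2$, with $\ell=\lfloor\epsilon q/K\rfloor$, and with $2K$ in place of $K$.
The corollary shows that the conjecture of \cite{LP20} fails along every sequence of fields with $\nu\to\infty$, whatever its implied constants are.
It says nothing about prime fields.

Our second result shows that Theorem \ref{thm:main} is sharp in characteristic two.
It assumes more than distance: the bound on the zeros of one codeword is replaced by a bound on the common zeros of a subcode.

\begin{theorem}
\label{thm:positive}
Let $0<\gamma\leq1/2$ and $\delta\geq1/q$ be real, and let $L$ be an integer with $2\leq L\leq\gamma/(8\delta)$.
Let $\cC\subseteq\F_q^n$ be a linear code of dimension $k$.
Suppose that
\begin{itemize}
\item for each $z\leq L$, every subcode of dimension $z$ vanishes identically on at most $\delta^zn$ coordinates,
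\item $m\geq\dfrac{6(k+L)\log q\,\log L}{\gamma\,\log(\gamma/(4\delta L))}$,
\item $m\leq n/2$, if the coordinates $y_i$ are required to be distinct.
\end{itemize}
Then, with probability at least $1-q^{-k}$, a random puncturing of length $m$ satisfies
\begin{equation}
\label{eq:expansion}
\sum_{i=1}^m|P[y_i]|\geq(1-\gamma)m|P|\qquad\text{for all $P\subseteq\cC$ with $|P|\leq L$.}
\end{equation}
In that case, it is $(\rho,\ell,\ell/(1-\rho-\gamma))$ list recoverable whenever $1\leq\ell<(1-\rho-\gamma)L$.
\end{theorem}

A random linear code is a random puncturing, with independent coordinates, of the Hadamard code, which has one coordinate for each linear form on $\F_q^k$.
Both theorems apply to it, with $\theta=1$ and $\delta=1/q$, and together they locate its threshold.

\begin{corollary}
\label{cor:threshold}
There is an absolute constant $c>0$ with the following property.
Let $q=2^\nu$ with $\nu\geq1/c$, let $q^{1-c}\leq\ell\leq q/576$, and put
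\[
R^*=\frac{\log(q/\ell)}{\log^2q}.
\]
Consider a random linear code over $\F_q$ of dimension $k\geq q$ and rate $R$.
The probability that it is $(\ell,2\ell)$ zero-error list recoverable is at least $1-q^{-k}$ if $R\leq R^*/48$, and at most $q^{-c}$ if $R\geq R^*/c$.
\end{corollary}

Theorem \ref{thm:positive} does not give a matching bound for Reed-Solomon codes.
Whether $O(\log^2q)$ random evaluation points suffice for them is left open.

\section{Background}

Rudra and Wootters \cite{RW14} showed that random puncturing produces list decodable codes from codes with good distance.
For list recovery, the main theorem of \cite{LP20} implies that, if $\cC$ has relative distance $1-O(1/q)$ and $\epsilon$ is a small constant, then a random puncturing of length $O(\sqrt q\log|\cC|)$ is $(\epsilon q,2\epsilon q)$ zero-error list recoverable.
The same paper uses a sumset construction to argue that $\Omega(\log q)$ random evaluation points are necessary for Reed-Solomon codes over prime fields.
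Its main open problem is the following, which we state in our notation.

\begin{conjecture}[\cite{LP20}]
\label{conj:LP}
For every $d$, there are constants $\epsilon,C>0$ such that the following holds with high probability as $q\to\infty$.
If $S\subseteq\F_q$ is a random set of size $\lceil C\log q\rceil$, then every set $P$ of $\lceil\epsilon q\rceil$ polynomials of degree at most $d$ takes at least $|P|/2$ values at an average point of $S$.
\end{conjecture}

Much more is now known for input lists that are small compared to the field.
Guo, Li, Shangguan, Tamo and Wootters \cite{GLSTW24} and Goldberg, Shangguan and Tamo \cite{GST23} gave further bounds for random Reed-Solomon codes.
Guruswami and Mosheiff \cite{GM22} showed that random puncturings of low-bias codes share the local properties of random linear codes.
Brakensiek, Chen, Dhar and Zhang \cite{BCDZ26} used a discrete Brascamp-Lieb inequality to obtain output lists of size polynomial in $\ell$ near capacity.
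For random linear codes, their result needs $q$ to be exponential in the output list size.
Random linear codes of low rate are studied by Hair and Sahai \cite{HS26}.
Over a fixed field, Doron, Mosheiff, Resch and Ribeiro \cite{DMRR25} obtain output lists of size inversely proportional to the gap to capacity, with a constant that is exponential in $\ell$.
As far as we know, none of these works improves the rate of \cite{LP20} when $\ell=\Omega(q)$ and the output size is $O(\ell)$.

On the negative side, additive subgroups of $\F_q$ are a familiar source of bad lists.
They were used against full length Reed-Solomon codes by Guruswami and Rudra \cite{GR06} and by Ben-Sasson, Kopparty and Radhakrishnan \cite{BKR10}.
The closest ancestor of Theorem \ref{thm:main} is due to Guruswami, Li, Mosheiff, Resch, Silas and Wootters \cite{GLMRSW22}.
They used a subfield, together with the second moment framework of \cite{MRRSW20}, to find large output lists in long random linear codes near capacity.
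That framework relies on the coordinates being uniformly random linear forms, and on the length tending to infinity while the lists stay fixed.
In Conjecture \ref{conj:LP}, the lists are exponentially larger than the length.
There are also obstructions that apply to every linear code, built from sums of codewords that vanish on blocks of coordinates \cite{CZ25,LS25}.
For output size $O(\ell)$, these limit the rate to $O(1/\log\ell)$, which is consistent with the conjecture.

\subsection{A summary of rate bounds for large input lists}

Let $q=2^\nu$, let $\epsilon$ be a small constant, and suppose that we want an $(\epsilon q,2\epsilon q)$ zero-error list recoverable code with at least $q^2$ codewords.
Among all codes, the best rate is $\Theta(1/\log q)$.
Every code that is closed under addition has rate $O(1/(\log q\log\log q))$, by Theorem \ref{thm:every} below.
A random puncturing of a linear code with good distance needs rate $O(1/\log^2q)$, by Theorem \ref{thm:main}.
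Random linear codes of dimension at least $q$ achieve rate $\Omega(1/\log^2q)$, by Corollary \ref{cor:threshold}, whereas the bound of \cite{LP20} for these codes is $\Omega(1/(\sqrt q\log q))$.

\subsection{Unbalanced expanders and linear condensers}

A code $\cC$ of length $m$ defines a bipartite graph with sides $\cC$ and $[m]\times\F_q$, in which $f$ is joined to $(i,f[i])$ for each $i$.
A set $P\subseteq\cC$ has $\sum_i|P[i]|$ neighbors, so \eqref{eq:expansion} says that small sets expand almost perfectly.
Conjecture \ref{conj:LP} was a proposed answer to the following question, which is attributed to Guruswami in \cite{LP20}; see also \cite{CZ18}.

\medskip
\textbf{Question:} \textit{How many random evaluation points does a Reed-Solomon code of constant degree need before all sets of size $\Omega(q)$ in this graph have at least half of the largest possible number of neighbors?}
\medskip

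Corollary \ref{cor:RS} with $K=3$ raises the lower bound from $\Omega(\log q)$ to $\Omega(\nu\log q)$.

In other language, a linear code over $\F_{2^\nu}$ with $2^N$ codewords is an $\F_2$-linear seeded condenser from $N$ bits to $\nu$ bits, with seed length $\log m$.
Suppose that it should be lossless, with small constant error, for sources of entropy $\nu-O(1)$.
Without linearity, seed length $\log N+O(1)$ is enough.
Theorem \ref{thm:main} says that sampling the seeds from the coordinates of a linear code with good distance needs seed length $\log N+\log\nu-O(1)$.

\section{Proof of Theorem \ref{thm:main}}

\subsection{A sketch of the proof}

Think of a Reed-Solomon code of constant degree over $\F_{2^\nu}$.
Our bad set will be invariant under adding any constant from a subgroup of $\F_q$ of index $2^h$, where $h=\Theta(\nu)$.
This reduces the alphabet to $\F_2^h$, and evaluation at a point becomes an $\F_2$-linear map into $\F_2^h$.

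Now fix an $\F_2$-subspace $W$ of polynomials of dimension $h-O(1)$.
A random linear map from $W$ to $\F_2^h$ has a kernel of size greater than $K$ with \emph{constant} probability.
So one expects $W$ to be compressed at all $m$ points with probability $2^{-O(m)}$.
There are $2^{\Omega(\nu^2)}$ choices for $W$, which suggests that one of them works unless $m=\Omega(\nu^2)$.

An evaluation point has only $\nu$ bits of randomness, so evaluation is far from a random linear map.
We get around this by counting tuples of kernel vectors, instead of working with the event that the kernel is large.
The first two moments of this count involve only a bounded number of polynomials at a time, and Lemma \ref{lem:hash} supplies that much independence in any linear code with good distance.
The second moment method and concentration of measure then give a set that is compressed on almost all coordinates; this combination goes back to Frieze \cite{Fri90}.
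The few remaining coordinates are repaired by adding codewords that vanish on them.
To treat all characteristics at once, we use initial segments of $\F_p^h$ in place of subspaces.

\subsection{Reducing the alphabet}

Let $b=\min(p,4K+1)$, let $r$ be the least integer with $b^r>4K$, and put $B=b^r$.
Let $G$ be the number of subspaces of $\F_p^r$.
Either $r=1$ or $p\leq4K$, so $b,r,B$ and $G$ are all bounded in terms of $K$ alone.
Put
\[
\delta=q^{-\theta},\qquad h=\left\lfloor\frac{\theta\nu}{300r}\right\rfloor,\qquad N=10kh,\qquad\zeta=p^{-h/4}.
\]
Since $\nu\geq1/c$, by taking $c$ small we may assume that $\delta^{1/8}\leq1/5$ and $h\geq\max(r,4)$.
Then $\zeta\leq1/2$ and
\begin{equation}
\label{eq:ph}
\delta^{-1/(600r)}\leq p^h\leq\delta^{-1/(300r)}.
\end{equation}

Let $\Tr:\F_q\to\F_p$ be the trace, and let $\chi(\alpha)=\exp(2\pi i\Tr(\alpha)/p)$.
Fix an $\F_p$-subspace $T\subseteq\F_q$ with a basis $\omega_1,\ldots,\omega_h$, and define $\psi:\F_q\to\F_p^h$ by
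\[
\psi(\alpha)=(\Tr(\omega_1\alpha),\ldots,\Tr(\omega_h\alpha)).
\]
The kernel $T^\perp$ of $\psi$ has size $q/p^h$.
We use the convention $0^{-1}=0$, so that inversion is a permutation of $\F_q$.

\begin{lemma}
\label{lem:hash}
There are a nonzero codeword $f_0$ and an $\F_p$-linear map $\phi:\F_p^N\to\cC$ with the following property.
For $y\in[n]$, define $\Lambda_y:\F_p^N\to\F_p^h$ by
\[
\Lambda_y(v)=\psi\left(f_0[y]^{-1}\,\phi(v)[y]\right).
\]
Then every subspace $E\subseteq\F_p^N$ of dimension $s\leq2r$ satisfies
\[
(1-\zeta)p^{-hs}\leq\Prob_y\left(\Lambda_y(E)=0\right)\leq(1+\zeta)p^{-hs}.
\]
\end{lemma}

\begin{proof}
For $f_0,f\in\cC$, let $\bias(f)=\E_y\,\chi(f_0[y]^{-1}f[y])$.
We first choose $f_0$ so that very few $f$ have large bias.

Let $g_y$ be the linear form $f\mapsto f[y]$ on $\cC$, and let $t=\lfloor k/2\rfloor\geq k/3$.
Take $f_0$ and $f$ independently and uniformly from $\cC$.
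Expanding the power and averaging over $f$ gives
\begin{equation}
\label{eq:moment}
\E_{f_0,f}\,|\bias(f)|^{2t}=\Prob\left(\sum_{j=1}^{2t}(-1)^jf_0[y_j]^{-1}g_{y_j}=0\right),
\end{equation}
where $y_1,\ldots,y_{2t}$ are independent and uniform in $[n]$.

Let $s$ be the rank of $g_{y_1},\ldots,g_{y_{2t}}$.
Any $k-1$ linear forms vanish on a common nonzero codeword, and this codeword has at most $\delta n$ zeros.
Hence, conditioned on its predecessors, each $g_{y_j}$ lies in their span with probability at most $\delta$.
It follows that $\Prob(s<3t/2)\leq4^t\delta^{t/2}$.

Now fix the $y_j$ with $s\geq3t/2$.
The vector $(f_0[y_j])_j$ is uniform on a set of size $q^s$.
Since inversion is a permutation, the same is true of the coefficient vector $((-1)^jf_0[y_j]^{-1})_j$.
There are only $q^{2t-s}$ linear dependencies among the $g_{y_j}$, so the event in \eqref{eq:moment} has conditional probability at most $q^{2t-2s}\leq q^{-t}$.

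Therefore \eqref{eq:moment} is at most $4^t\delta^{t/2}+q^{-t}\leq5^t\delta^{t/2}\leq\delta^{3t/8}$.
Fix $f_0$ with $\E_f|\bias(f)|^{2t}\leq\delta^{3t/8}$.
It is nonzero, since otherwise every bias would equal $1$.
By Markov's inequality,
\begin{equation}
\label{eq:fewbiased}
\Prob_f\left(|\bias(f)|\geq\delta^{1/16}\right)\leq\delta^{t/4}\leq\delta^{k/12}.
\end{equation}

Next, choose the linear map $\phi$ uniformly at random.
Suppose that $1\leq s\leq2r$, that $v_1,\ldots,v_s\in\F_p^N$ are linearly independent, and that $\tau_1,\ldots,\tau_s\in T$ are not all zero.
Then $\sum_j\tau_j\phi(v_j)$ is uniform in $\cC$.
By \eqref{eq:ph}, the number of such choices is at most
\[
p^{2r(N+h)}\leq p^{22rkh}\leq\delta^{-22k/300}<\delta^{-k/12}.
\]
So, by \eqref{eq:fewbiased}, we can fix $\phi$ such that all of these codewords have bias less than $\delta^{1/16}$ in absolute value.

Finally, if $v_1,\ldots,v_s$ is a basis of $E$, then
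\[
\Prob_y(\Lambda_y(E)=0)=p^{-hs}\sum_{\tau_1,\ldots,\tau_s\in T}\bias\Big(\sum_j\tau_j\phi(v_j)\Big).
\]
The term with all $\tau_j=0$ equals $1$.
By \eqref{eq:ph}, the other terms have total absolute value at most $p^{2rh}\delta^{1/16}\leq\delta^{1/16-1/150}\leq\zeta$.
\end{proof}

Fix $f_0$ and $\phi$ as in the lemma.
For $Z\subseteq\F_p^N$, let
\[
P_Z=\{\alpha f_0+\phi(v) : \alpha\in T^\perp,\ v\in Z\}.
\]

\begin{claim}
\label{clm:lift}
If $1\leq|Z|\leq p^{h+r}$, then $|P_Z|=|T^\perp||Z|$, and $|P_Z[y]|\leq|T^\perp||\Lambda_y(Z)|$ for every $y\in[n]$.
\end{claim}

\begin{proof}
If $\alpha f_0+\phi(v)=0$ with $\alpha\in T^\perp$, then $\Lambda_y(v)=0$ for every $y$.
Lemma \ref{lem:hash} forces $v=0$, and hence $\alpha=0$.
So the additive map $(\alpha,v)\mapsto\alpha f_0+\phi(v)$ is injective, which gives the first statement.

If $f_0[y]\neq0$, then $f_0[y]^{-1}P_Z[y]\subseteq\psi^{-1}(\Lambda_y(Z))$, and the second statement follows.
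If $f_0[y]=0$, then $|P_Z[y]|\leq|Z|\leq p^{h+r}\leq|T^\perp|$, because $2h+r\leq\nu$.
\end{proof}

\subsection{The second moment}

Put
\[
a=\left\lfloor\frac{\ell p^h}{2Brbq}\right\rfloor,\qquad\beta=\frac a{p^h},\qquad x=rba.
\]
We have $\ell/q\geq q^{-c}$ and $q\geq2^{1/c}$.
By \eqref{eq:ph}, for small enough $c$ we therefore have $\ell/(4Brbq)\geq p^{-h/8}$.
In particular, the rounding in the definition of $a$ loses at most a factor of $2$, so
\begin{equation}
\label{eq:beta}
\beta\geq\frac{\ell}{4Brbq}\geq p^{-h/8}\qquad\text{and}\qquad\frac\ell2\leq2Bx|T^\perp|\leq\ell.
\end{equation}
Note that this gives $2x\leq p^h$.
Also, $\log(G\beta^{-r})=O_K(\log(q/\ell))$ and $hN\log p=\Omega_{K,\theta}(k\nu\log q)$.
For small enough $c$, the hypothesis on $m$ thus implies
\begin{equation}
\label{eq:m}
(G\beta^{-r})^m\leq p^{hN/8}.
\end{equation}

For $1\leq u\leq p^h$, let $I_u\subseteq\F_p^h$ be the set of base $p$ digit vectors of the integers $0,\ldots,u-1$.
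Addition in $\F_p^h$ is addition without carries, which never gives a larger integer than ordinary addition does.
Hence the sum of one element of $I_x$ and at most $rb$ elements of $I_a$ lies in $I_{2x}$.

Let $e_1,\ldots,e_r$ be the standard basis of $\F_p^r$.
For $\mathbf z=(z_1,\ldots,z_r)\in I_a^r$, define the $r$-dimensional subspace
\[
E_{\mathbf z}=\spn\{(-z_1,e_1),\ldots,(-z_r,e_r)\}\subseteq\F_p^h\times\F_p^r.
\]
Let $\mathcal U$ be the set of injective linear maps $\F_p^h\times\F_p^r\to\F_p^N$.
For $U\in\mathcal U$ and $y\in[n]$, let
\[
Z_U=U\left(I_x\times\{0,\ldots,b-1\}^r\right),\qquad
w_U(y)=\left|\{\mathbf z\in I_a^r : \Lambda_y(UE_{\mathbf z})=0\}\right|.
\]
Then $|Z_U|=Bx$.
If $\Lambda_y(UE_{\mathbf z})=0$, then $\Lambda_yU(v,u)=\Lambda_yU(v+\sum_ju_jz_j,0)$ for all $v$ and $u$.
Consequently,
\begin{equation}
\label{eq:compress}
w_U(y)>0\quad\Longrightarrow\quad|\Lambda_y(Z_U)|\leq2x.
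\end{equation}

Let $\mathcal B\subseteq[n]^m$ be the set of sequences $(y_1,\ldots,y_m)$ for which some $U\in\mathcal U$ has $w_U(y_i)>0$ for every $i$.

\begin{lemma}
\label{lem:second}
A uniformly random element of $[n]^m$ lies in $\mathcal B$ with probability at least $\exp(-8\zeta m)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hash}, for all $U,U'\in\mathcal U$,
\begin{equation}
\label{eq:wmoments}
\E_y[w_U]\geq(1-\zeta)\beta^r,\qquad\E_y[w_Uw_{U'}]\leq(1+\zeta)\beta^{2r}\,\Gamma(U,U'),
\end{equation}
where, for independent and uniform $\mathbf z,\mathbf z'\in I_a^r$,
\[
\Gamma(U,U')=\E_{\mathbf z,\mathbf z'}\left[p^{h\dim(UE_{\mathbf z}\cap U'E_{\mathbf z'})}\right].
\]

To bound $\Gamma$, we use the fact that every subspace $F\subseteq\F_p^h\times\F_p^r$ satisfies
\begin{equation}
\label{eq:contain}
\Prob_{\mathbf z}(F\subseteq E_{\mathbf z})\leq a^{-\dim F}.
\end{equation}
Indeed, $E_{\mathbf z}$ is the graph of the linear map $e_j\mapsto-z_j$.
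If it contains $F$, then $F$ projects injectively to $\F_p^r$, and prescribes this map on the projection.
Some $r-\dim F$ of the vectors $e_j$ span a complement of the projection, and the corresponding $z_j$ then determine all of $\mathbf z$.

Fix $\mathbf z$, and sum over the $G$ subspaces of $UE_{\mathbf z}$ that could equal the intersection.
By \eqref{eq:contain}, a subspace of dimension $s$ contributes at most $p^{hs}a^{-s}=\beta^{-s}$.
So every pair $U,U'$ satisfies
\begin{equation}
\label{eq:near}
\Gamma(U,U')\leq G\beta^{-r}.
\end{equation}

Call the pair \emph{far} if the images of $U$ and $U'$ meet in a space of dimension at most $h/2$.
That space has at most $p^{hs/2}$ subspaces of dimension $s$.
Applying \eqref{eq:contain} to both $\mathbf z$ and $\mathbf z'$, and then using \eqref{eq:beta}, we see that a far pair satisfies
\begin{equation}
\label{eq:far}
\Gamma(U,U')\leq\sum_{s\geq0}p^{hs}p^{hs/2}a^{-2s}=\sum_{s\geq0}\left(p^{-h/2}\beta^{-2}\right)^s\leq\sum_{s\geq0}\zeta^s\leq1+2\zeta.
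\end{equation}

Almost all pairs are far.
To see this, let $\sigma=\lceil h/2\rceil$, fix $U$, and choose $U'\in\mathcal U$ at random.
If the pair is not far, then $U'$ maps some $\sigma$ independent vectors into the image of $U$.
There are at most $p^{(h+r)\sigma}$ choices for these vectors, and each choice works with probability at most $p^{(h+r-N)\sigma}$.
Since $2(h+r)\leq N/2$, the fraction of pairs that are not far is at most $p^{-hN/4}$.

Now let
\[
Y=\sum_{U\in\mathcal U}\prod_{i=1}^mw_U(y_i),
\]
so that $Y>0$ exactly on $\mathcal B$.
The $y_i$ are independent, so \eqref{eq:wmoments}, \eqref{eq:near}, \eqref{eq:far} and \eqref{eq:m} give
\begin{align*}
\frac{\E[Y^2]}{\E[Y]^2}
&\leq\left(\frac{1+\zeta}{(1-\zeta)^2}\right)^m\left((1+2\zeta)^m+p^{-hN/4}(G\beta^{-r})^m\right)\\
&\leq\exp(5\zeta m)\left(\exp(2\zeta m)+\zeta\right)\\
&\leq\exp(8\zeta m).
\end{align*}
By the Cauchy-Schwarz inequality, $\Prob(Y>0)\geq\E[Y]^2/\E[Y^2]$, and the lemma follows.
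\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta$ be the Hamming distance from $(y_1,\ldots,y_m)$ to $\mathcal B$.
We show that $\Delta<k/2$ with high probability, and then that this is enough.

First suppose that the $y_i$ are independent.
Changing one $y_i$ changes $\Delta$ by at most $1$, so the bounded differences inequality \cite{McD89} gives $\Prob(\Delta\leq\E[\Delta]-u)\leq\exp(-2u^2/m)$ for $u\geq0$.
Taking $u=\E[\Delta]$ and comparing with Lemma \ref{lem:second}, we get $\E[\Delta]\leq2m\sqrt\zeta$.

To obtain distinct coordinates, go through the independent sequence in order, and replace each entry that has already been used by a uniformly random unused one.
This changes at most $m^2/n$ entries in expectation.
Some nonzero codeword has $k-1$ zeros, so $\delta n\geq k-1\geq k/2$.
In either model, Markov's inequality now gives
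\[
\Prob(\Delta\geq k/2)\leq\frac2k\left(2m\sqrt\zeta+\frac{m^2}n\right)\leq4\,\frac mk\sqrt\zeta+4\left(\frac mk\right)^2\delta.
\]
Here $m/k\leq\log^2q$, and $\sqrt\zeta\leq q^{-\theta/(4800r)}$ by \eqref{eq:ph}.
So this probability is at most $q^{-c}$ if $c$ is small enough.

Suppose that $\Delta<k/2$.
Then there are $U\in\mathcal U$ and $J\subseteq[m]$, with $|J|<k/2$, such that $w_U(y_i)>0$ for all $i\notin J$.
Let $P=P_{Z_U}$.
By Claim \ref{clm:lift} and \eqref{eq:compress},
\[
|P|=Bx|T^\perp|,\qquad\text{and}\qquad|P[y_i]|\leq2x|T^\perp|\quad\text{for }i\notin J.
\]

The codewords that vanish at $y_i$ for all $i\in J$ form a subcode of dimension greater than $k/2\geq1$, so there are at least $q^2$ of them.
The set $P$ lies in the additive group $T^\perp f_0+\phi(\operatorname{im}U)$, which has size at most $qp^r$.
The subcode therefore meets at least $q/p^r\geq B$ cosets of this group.
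Let $Q$ consist of $B$ elements of the subcode from distinct cosets, and put $P'=P+Q$.

For $i\notin J$ we have $|P'[y_i]|\leq B\,|P[y_i]|$, and for $i\in J$ we have $|P'[y_i]|\leq|P|$.
In both cases, \eqref{eq:beta} gives
\[
|P'[y_i]|\leq2Bx|T^\perp|\leq\ell.
\]
On the other hand, again by \eqref{eq:beta},
\[
|P'|=B^2x|T^\perp|\geq B\ell/4>K\ell.
\]
The lists $A_i=P'[y_i]$ show that the puncturing is not $(\ell,K\ell)$ zero-error list recoverable.
\end{proof}

\section{A matching bound}

In this section we prove Theorem \ref{thm:positive} and Corollary \ref{cor:threshold}.
We write $H$ for Shannon entropy.
As in \cite{BCDZ26}, we use the entropic form of the discrete Brascamp-Lieb inequality.

\begin{theorem}[\cite{CDKSY13}; see Theorem 1.8 in \cite{BCDZ26}]
\label{thm:BL}
Let $\pi_1,\ldots,\pi_m$ be linear maps on a finite dimensional vector space $V$ over $\F_q$, and let $\mu>0$.
Suppose that $\sum_i\dim\pi_i(W)\geq\mu\dim W$ for every subspace $W\subseteq V$.
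Then $\sum_iH(\pi_iX)\geq\mu H(X)$ for every random variable $X$ with values in $V$.
\end{theorem}

When $|P|$ is close to $q$, we cannot afford a union bound over the ways in which $P$ might collide at each coordinate.
Following the idea in \cite{LP20} of witnessing a bad set by a random sample, we instead guess collisions one at a time.
The new point is to restrict each guess to pairs whose difference avoids a subspace determined by the earlier guesses.

Let $\cC_i=\{f\in\cC : f[y_i]=0\}$, and put
\[
\lambda=\frac\gamma{4\delta L},\qquad A=\left\lceil\frac{2(k+L)\log q}{\log\lambda}\right\rceil.
\]
Since $2\leq\lambda\leq q$, we have $A\leq3(k+L)\log q/\log\lambda$.
The hypothesis on $m$ then gives
\begin{equation}
\label{eq:A}
A\log L\leq\gamma m/2,
\end{equation}
and in particular $A<m$.

For a tuple $\mathcal E=(E_1,\ldots,E_m)$ of subspaces of $\cC$, fix a subspace $W=W(\mathcal E)$ of $\cC$ that maximizes $\sum_i\dim(W\cap E_i)-A\dim W$.
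Comparing $W$ with the zero subspace, and with any subspace $W'\supseteq W$, we get
\begin{align}
A\dim W&\leq\sum_i\dim E_i,\label{eq:small}\\
\sum_i\left(\dim(W'\cap E_i)-\dim(W\cap E_i)\right)&\leq A\dim(W'/W).\label{eq:design}
\end{align}
For $P\subseteq\cC$, let
\[
M(P,\mathcal E)=\{(f,f')\in P^2 : f-f'\notin W(\mathcal E)\}.
\]

\begin{lemma}
\label{lem:guess}
With probability at least $1-q^{-k}$, the following holds.
For every $P\subseteq\cC$ with $2\leq|P|\leq L$, there is a tuple $\mathcal E$ such that $M=M(P,\mathcal E)$ is nonempty and
\begin{equation}
\label{eq:few}
\sum_{i=1}^m\left|\{(f,f')\in M : f-f'\in\cC_i\setminus E_i\}\right|\leq\frac\gamma{2L}\,m|M|.
\end{equation}
\end{lemma}

\begin{proof}
The conclusion is invariant under translating $P$, so we may assume that $0\in P$.
Let $D=\dim\spn P$, so that $1\leq D<L$.

Consider the following random process, which depends on $P$ but not on the puncturing.
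Start with $E_i=0$ for all $i$, and repeat the next step $AD$ times.
Choose $i\in[m]$ and $(f,f')\in M(P,\mathcal E)$ independently and uniformly.
If $f-f'\in E_i$, abort; otherwise, replace $E_i$ by the span of $E_i$ and $f-f'$.
Before each step we have $\sum_i\dim E_i<AD$, so $\dim W(\mathcal E)<D$ by \eqref{eq:small}, and $M(P,\mathcal E)$ is nonempty.

Say that the process \emph{succeeds} if it does not abort and ends with $E_i\subseteq\cC_i$ for all $i$.
Consider a run that does not abort.
At its end, $\sum_i\dim E_i=AD$, and each $E_i$ has dimension at most $D$.
Given $y_1,\ldots,y_{i-1}$, the probability that $E_i\subseteq\cC_i$ is at most $(2\delta)^{\dim E_i}$; the factor $2$ covers the case of distinct coordinates.
So the probability of success, over both the process and the puncturing, is at most $(2\delta)^{AD}$.

Now fix a puncturing for which the conclusion fails for $P$.
Then \eqref{eq:few} fails before every step.
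So each step chooses a pair with $f-f'\in\cC_i\setminus E_i$ with conditional probability at least $\gamma/(2L)=2\delta\lambda$, and the process succeeds with probability at least $(2\delta\lambda)^{AD}$.
Hence the conclusion fails for $P$ with probability at most $\lambda^{-AD}\leq q^{-2(k+L)D}$.

A set $P$ is described by a basis of its span and the coordinates of at most $L$ vectors in this basis.
So there are at most $q^{(k+L)D}$ sets for each $D$, and the total probability of failure is at most $\sum_{D\geq1}q^{-(k+L)D}\leq q^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Fix a puncturing that satisfies the conclusion of Lemma \ref{lem:guess}.
For nonempty $P\subseteq\cC$, let $X$ be uniform on $P$, and define
\[
\Psi(P)=|P|\sum_{i=1}^mH(X\mid X[y_i]).
\]
We show by induction on $|P|$ that, for $|P|\leq L$,
\begin{equation}
\label{eq:induction}
\Psi(P)\leq A|P|\log|P|+\frac\gamma{2L}\,m|P|^2.
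\end{equation}
This is clear if $|P|=1$.
Otherwise, take $\mathcal E$ from Lemma \ref{lem:guess}, and let $W=W(\mathcal E)$ and $M=M(P,\mathcal E)$.
The cosets of $W$ split $P$ into nonempty parts $P_j$.
There are at least two parts, because $|M|=|P|^2-\sum_j|P_j|^2$ is positive.

Let $\bar X$ be the image of $X$ in $\cC/W$.
Let $\pi_i:\cC/W\to\cC/(W+E_i)$ be the quotient map, and put $X_i=\pi_i\bar X$.
Since $X_i$ is a function of $\bar X$, and $\bar X$ is a function of $X$, the chain rule gives
\begin{equation}
\label{eq:chain}
H(X\mid X[y_i])\leq H(X_i\mid X[y_i])+H(\bar X\mid X_i)+H(X\mid\bar X,X[y_i]).
\end{equation}
We multiply by $|P|$, sum over $i$, and bound the three terms in turn.

For $f\in P$, let $n_i(f)$ be the number of $f'\in P$ with $f'[y_i]=f[y_i]$ and $f-f'\notin W+E_i$.
Given that $X[y_i]=f[y_i]$, the probability that $X\in f+W+E_i$ is at least $1/(1+n_i(f))$.
So $|P|\,H(X_i\mid X[y_i])\leq\sum_f\log(1+n_i(f))\leq\sum_fn_i(f)$.
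Every pair counted here is also counted in \eqref{eq:few}.
The first term therefore contributes at most
\[
\frac\gamma{2L}\,m\Big(|P|^2-\sum_j|P_j|^2\Big).
\]

For $W'\supseteq W$, the kernel of $\pi_i$ on $W'/W$ is isomorphic to $(W'\cap E_i)/(W\cap E_i)$.
By \eqref{eq:design}, Theorem \ref{thm:BL} applies with $\mu=m-A$.
Since $H(\bar X\mid X_i)=H(\bar X)-H(X_i)$, the second term contributes at most
\[
A|P|H(\bar X)=A\Big(|P|\log|P|-\sum_j|P_j|\log|P_j|\Big).
\]

The third term contributes exactly $\sum_j\Psi(P_j)$.
Applying the induction hypothesis to each $P_j$ and adding the three bounds proves \eqref{eq:induction}.

By \eqref{eq:A} and \eqref{eq:induction}, the average of $H(X\mid X[y_i])$ over $i$ is at most $\gamma$.
Now
\[
|P[y_i]|\geq2^{H(X[y_i])}=|P|\,2^{-H(X\mid X[y_i])}\geq|P|\left(1-H(X\mid X[y_i])\right),
\]
and summing over $i$ gives \eqref{eq:expansion}.

Finally, suppose that the stated list recoverability fails.
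Then there are lists of size at most $\ell$, and a set $P$ with $\ell/(1-\rho-\gamma)<|P|\leq L$, such that each member of $P$ misses at most $\rho m$ of the lists.
This gives $\sum_i|P[y_i]|\leq m\ell+\rho m|P|<(1-\gamma)m|P|$, which contradicts \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
The second statement is Theorem \ref{thm:main} with $K=2$ and $\theta=1$.
For the first, apply Theorem \ref{thm:positive} with $\gamma=1/2$, $\delta=1/q$, $\rho=0$ and $L=2\ell+1$.
We have $k+L\leq2k$, and
\[
\frac{\gamma}{4\delta L}\geq\frac q{24\ell}\geq\sqrt{q/\ell}.
\]
So the hypothesis on $m$ holds as soon as $m\geq48k/R^*$.
\end{proof}

\section{Arbitrary evaluation sets}

One might hope to rescue Conjecture \ref{conj:LP} by choosing the evaluation points carefully.
In characteristic two this is impossible, although the bound that we can prove is weaker than Theorem \ref{thm:main}.
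The proof is a greedy construction.
Its harmonic sum is the one in the lower bound of Fancsali and Sziklai \cite{FS16} for subspace designs, which is essentially the case $r=1$.

\begin{theorem}
\label{thm:every}
Let $q=2^\nu$, and let $\cC\subseteq\F_q^m$ be closed under addition, with $|\cC|\geq q^2$.
Let $1\leq r\leq t\leq\nu$ be integers, and put $\ell=q/2^t$ and $\lambda=\lfloor(\nu/t)^{1/r}\rfloor$.
If
\[
m\leq\tfrac14\log|\cC|\,\ln\lambda,
\]
then $\cC$ has a subgroup $W$ of size $2^r\ell$ with $|W[i]|\leq\ell$ for every $i$.
\end{theorem}

\begin{proof}
All dimensions are over $\F_2$.
Let $N=\dim\cC\geq2\nu$.
Starting from $W=0$, we add one basis vector at a time until $\dim W=\nu-t+r$.
Call $\dim W-\dim W[i]$ the \emph{defect} of the coordinate $i$.
Defects never decrease, and we need all of them to reach $r$.

Label each step by the value of $u=\nu+r-1-\dim W$ at its start, so that the labels run from $\nu+r-1$ down to $t$.
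At step $u$, if $i$ has defect less than $r$, then $W[i]$ has codimension at most $u$ in $\F_q$.
Take any set of at most $N/(2u)$ such coordinates.
The codewords $f$ with $f[i]\in W[i]$ on all of them form a space of dimension at least $N/2\geq\nu>\dim W$.
So one of these codewords lies outside $W$, and adding it raises the defect of each chosen coordinate.

Thus a step with $u\leq\nu$ can serve $\lfloor N/(2u)\rfloor\geq N/(4u)$ coordinates.
For each $1\leq j\leq r$, the steps with $t\lambda^{j-1}\leq u<t\lambda^j$ can together serve at least $(N/4)\ln\lambda\geq m$ coordinates.
During each of these $r$ ranges, we can therefore raise every defect that is still less than $r$.
\end{proof}

Taking $r$ and $t$ to be constants, we see that a Reed-Solomon code over $\F_{2^\nu}$ in which all sets of size $\Omega(q)$ expand needs $\Omega(\log q\log\log q)$ evaluation points, however they are chosen.

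\section{Open problems}

The main problem is still to find the right number of random evaluation points for Reed-Solomon codes.
We suggest the following replacement for Conjecture \ref{conj:LP}.
The two agree over prime fields.

\begin{conjecture}
\label{conj:new}
Conjecture \ref{conj:LP} holds for $q=p^\nu$ if $C\log q$ is replaced by $C\nu\log q$.
\end{conjecture}

In characteristic two, additive subgroups cannot give a counterexample.
A fixed subgroup of at most $q/(16d)$ polynomials is mapped injectively by at least $15/16$ of all points.
There are only $2^{O(d\log^2q)}$ such subgroups, so a union bound applies.
For general sets, we do not know how to prove even a bound of $q^{o(1)}$.

A second problem is to replace $k+L$ by $k$ in Theorem \ref{thm:positive}.
For the Hadamard code with $k=2$, this would give Conjecture \ref{conj:new} for $d=1$ in characteristic two.
In large characteristic, Theorems \ref{thm:main} and \ref{thm:positive} differ by a factor of $\log p$ even when the dimension is large, and we expect Theorem \ref{thm:main} to be the correct one.

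Finally, we ask whether the bound of Theorem \ref{thm:main} holds for every linear code, and not only for random puncturings.
Over $\F_{2^\nu}$, the best rate of an $(\epsilon q,2\epsilon q)$ zero-error list recoverable linear code of large dimension is now known to lie between $\Omega(1/\log^2q)$ and $O(1/(\log q\log\log q))$.

\end{document}
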